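\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\wh}{\widehat}

\title{\bf Pooling and Sorting: A Short Proof of the Error Bounds for Fair Individualized Treatment Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An individualized treatment rule (ITR) can be made fair by transporting its decision function, group by group, to a Wasserstein barycenter. Cui, Ji, Su, Yan and Zhao (2025) state a convergence rate and a value loss bound for a trade-off version of this procedure. We give a short, elementary proof of the rate, with a smaller constant and one term fewer. The proof sorts the new subject together with the target sample, and it uses no sample splitting, concentration inequality or empirical process bound. The value loss bound is false as printed, because rescaling the decision function changes the bound but not the loss. We prove it with its printed constants under a calibration condition, and we prove a square-root version without that condition.
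\end{abstract}

\section{Introduction}

An individualized treatment rule (ITR) chooses a treatment from the characteristics of a subject, usually through the sign of an estimated decision function \citep{qian,zhao}. A rule chosen for its value alone may treat sensitive groups at very different rates. Demographic parity removes this disparity by making the decision independent of the sensitive attribute.

Optimal transport gives an explicit way to impose parity. \citet{chzhen} and \citet{legouic} showed that the fair function nearest to a given one in $L^2$ is obtained by matching quantiles across groups. \citet{cui} apply this construction to ITRs and mix the fair and optimal decision functions with a weight indexed by $\alpha\ge0$. Write $g_\alpha$ for the mixture and $\wh g_\alpha$ for its estimator, built from $n$ training subjects and $N$ target subjects. In the notation of Sections 2--4, their Theorems 1 and 2 assert that
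\begin{align}
E|g_\alpha-\wh g_\alpha|&\le O(n^{-\kappa_0/2})+C\sum_{s}p_sN_s^{-1/2}+C\sqrt{|\mathcal S|/N}+\alpha O(n^{-\kappa_1/2}),\label{claim1}\\
\V(f^*)-\V(\wh g_\alpha)&\le C_L\times\{\text{right side of \eqref{claim1}}\}+C_LW_\alpha .\label{claim2}
\end{align}
Here $C=2\sqrt{2\pi}/\min_s\underline\lambda_s+\sqrt{\pi/2}\sum_sp_s/\underline\lambda_s$, the constant $C_L=M/\pi_0$ is the outcome bound divided by the propensity bound, and
\[
W_\alpha=\Big\{\sum_sp_s\mathcal W_2^2(\nu_{f^*\mid s},\nu_{g^*})\Big\}^{1/2}\big\{Ee^{-2\alpha|\tau^*|}\big\}^{1/2}.
\]

The difficulty in \eqref{claim1} is that an empirical quantile function, which is a step function of estimated scores, is evaluated at an estimated rank computed from the same data. The closest earlier result is Theorem 4.4 of \citet{chzhen}. It splits each group in two and assumes pointwise sub-Gaussian errors for the base estimator. Its proof combines rank statistics, a peeling argument and the empirical Wasserstein bounds of \citet{bobkov}. \citet[Section 7]{schreuder} analyze a variant with additional randomization. The recent extensions of \citet{le} and \citet{lince} also split the sample; the former controls the base estimator in the supremum norm, and the latter uses the Dvoretzky--Kiefer--Wolfowitz inequality. The proofs of \citet{cui} are in a supplement that was not available to us, and we use none of their results.

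In this work we add the new subject to the target sample before sorting. Its position is then uniform given the sorted scores, so the error at that position is an average over all positions. Sorting cannot increase the total error, and what remains is the variance of a uniform order statistic. The contributions are as follows.
\begin{itemize}
\item[(i)] We prove \eqref{claim1} for the estimator of \citet{cui}. The sum over $s$ is not needed, the constant is smaller, and the base estimators enter only through their $L^1$ errors.
\item[(ii)] We show that \eqref{claim2} does not follow from the conditions under which it is stated. We prove it, in expectation and with the printed constants, when $|\tau^*|\le C_L|f^*|$.
\item[(iii)] We prove a value loss bound that holds under the original conditions alone.
\end{itemize}

The ingredients are classical. Pooling a new observation with a sample is the basic device of rank tests and conformal prediction \citep{vdv,vovk}, and \citet{chzhen} use it for their fairness guarantee. The contraction property of sorting is the optimality of monotone transport on the line \citep{villani}. The passage from scores to values is the usual plug-in inequality of classification \citep[Theorem 2.2]{dgl}; see \citet{qian} for related bounds for ITRs. Our contribution is to combine pooling and sorting so that they control the whole estimation error.

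Section 2 fixes the setting and gives the example behind (ii). Section 3 rewrites the estimator in terms of the pooled sample. Section 4 states the results, and Section 5 discusses them. Complete proofs are in the supplementary material at the end.

\section{Preliminaries}
\subsection{Individualized Treatment Rules}

A subject has covariates $\X$, a sensitive attribute $S$, a treatment $A\in\{-1,1\}$ and an outcome $R=R(A)$. The attribute takes $k=|\mathcal S|$ values, with probabilities $p_s>0$. Treatment is unconfounded given $(\X,S)$, and both propensity scores are at least $\pi_0>0$. Let $\tau^*(\x,s)=E\{R(1)-R(-1)\mid\X=\x,S=s\}$. A decision function $f$ assigns the treatment $\sgn(f)=2I(f>0)-1$, and its value is
\begin{equation}\label{value}
\V(f)=E\{R(-1)\}+E\{\tau^*I(f>0)\}.
\end{equation}
Functions written without arguments are evaluated at a new subject $(\X,S)$.

Fix a maximizer $f^*$ of $\V$. Let $\nu_{f^*\mid s}$ be its law given $S=s$, with distribution function $F_s$ and quantile function $Q_s$. The fair decision function is
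\[
g^*(\x,s)=\bar Q\circ F_s\{f^*(\x,s)\},\qquad \bar Q=\sum_{t\in\mathcal S}p_tQ_t .
\]
When every $F_s$ is continuous, $F_S(f^*)$ is uniform in each group. Hence $g^*$ has the same law $\nu_{g^*}$ in each group, with quantile function $\bar Q$. For the Wasserstein-2 distance we need only the formula $\mathcal W_2^2(\mu,\nu)=\int_0^1(Q_\mu-Q_\nu)^2\,du$, valid for laws on the line with finite second moments \citep[Theorem 2.18]{villani}.

\subsection{Motivation}

The value depends only on the sign of a decision function, whereas a Wasserstein distance depends on its scale. The next example shows the consequence.

\begin{example}\label{ex1}
Let $S$ be uniform on $\{-1,1\}$. Given $S=s$, let $X$ have density $1/2+s\sgn(x)/4$ on $[-1,1]$. Let $A$ be an independent fair sign, and let $R(a)=MaX$. Then $|R|\le M$, $\tau^*=2MX$ and $C_L=2M$, and $f^*=cX$ is optimal for every $c>0$.

The median of $X$ in group $s$ is $s/3$. Thus $\bar Q(1/2)=0$, and $g^*>0$ exactly when $X>S/3$. By symmetry,
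\[
\V(f^*)-\V(g^*)=2M\int_0^{1/3}\tfrac34\,x\,dx=\frac M{12}.
\]
Both $f^*$ and $g^*$ lie in $[-c,c]$, so $C_LW_0\le4Mc$. For $c=1/50$ this is less than $M/12$.
\end{example}

Letting $c\to0$ shows that no constant depending only on $M$ and $\pi_0$ can replace $C_L$. Taking $c=1/50$ and $M=1/100$ shows that the problem occurs even when $f^*=\tau^*$. Section 4 transfers the example from $g^*$ to its estimator.

\section{Methodology}
\subsection{The Trade-off ITR and Its Estimator}

Following \citet{cui}, put $w=1-e^{-\alpha|\tau^*|}$ and $g_\alpha=wf^*+(1-w)g^*$. The estimators $\wh f$ and $\wh\tau$ come from a training sample of size $n$. An independent i.i.d.\ target sample $(\X_a,S_a)$, $1\le a\le N$, has $N_s$ subjects in group $s$, and $\wh p_s=N_s/N$. Its scores are $Z_a=\wh f(\X_a,S_a)+\varepsilon_a$. All jitter variables $\varepsilon_a,\varepsilon_l'$ are independent and uniform on $[-\sigma,\sigma]$, with $\sigma>0$.

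Let $\wh F_s(z)$ be the fraction of target scores in group $s$ that are strictly below $z$. Let $\wh Q_s(u)$ be the score of rank $\max\{1,\lceil N_su\rceil\}$ in that group. If $N_s=0$, set $\wh F_s=0$ and omit all terms with weight $\wh p_s$. The estimators are
\[
\wh g(\x,s)=\frac1m\sum_{l=1}^m\sum_{t}\wh p_t\,\wh Q_t\circ\wh F_s\{\wh f(\x,s)+\varepsilon_l'\},
\qquad
\wh g_\alpha=\wh w\wh f+(1-\wh w)\wh g,
\]
where $\wh w=1-e^{-\alpha|\wh\tau|}$. The symbol $E$ averages over both samples, the jitter and the new subject.

\subsection{The Pooled Sample}\label{pool}

Take $m=1$. Give the new subject the index $0$, with $(\X_0,S_0)=(\X,S)$ and $Z_0=\wh f(\X,S)+\varepsilon_1'$. Put $Y_a=f^*(\X_a,S_a)$. The triples $(S_a,Y_a,Z_a)$, $0\le a\le N$, are i.i.d.\ given the training sample, hence exchangeable. The jitter makes the $Z_a$ distinct almost surely.

Among these $N+1$ subjects, group $t$ has $n_t=N_t+I(S=t)$ members. Sort its true and estimated scores \emph{separately}:
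\[
Y_{t,1}\le\dots\le Y_{t,n_t},\qquad Z_{t,1}<\dots<Z_{t,n_t}.
\]
A subject has \emph{position} $(s,i)$ if its estimated score is the entry $Z_{s,i}$. For each position define $u(s,i)=(i-1)/(n_s-1)$, with $0/0=0$, and
\[
j_t(s,i)=\begin{cases}\max\{1,\lceil n_tu(s,i)\rceil\},&t\ne s,\\ i-1,&t=s,\ i\ge2,\\ 2,&t=s,\ i=1.\end{cases}
\]
Let $(S,J)$ be the position of subject $0$, and write $u=u(S,J)$ and $J_t=j_t(S,J)$. Then $\wh F_S(Z_0)=u$ and $\wh Q_t(u)=Z_{t,J_t}$ whenever $N_t>0$. The last two cases in the definition of $j_t$ record that subject $0$ is not in the target sample. Therefore
\begin{equation}\label{rep}
\wh g=\sum_t\wh p_tZ_{t,J_t}.
\end{equation}

\section{Theoretical Results}

We keep the numbering of the conditions in \citet{cui}. Their (A2), a moment bound on $g^*$, is not needed.
\begin{itemize}
\item[(A1)] $|R|\le M$.
\item[(A3)] Each $\nu_{f^*\mid s}$ has a density that lies between $\underline\lambda_s>0$ and $\bar\lambda_s<\infty$ on an interval and is zero elsewhere.
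\item[(A4)] $E|\wh f-f^*|^2=O(n^{-\kappa_0})$, and $\sigma=O(n^{-\kappa_0/2})$.
\item[(A5)] $E|\wh\tau-\tau^*|^2=O(n^{-\kappa_1})$.
\end{itemize}
The $O(\cdot)$ constants may depend on the fixed distribution, including $k$, but not on $n$, $N$, $m$ or $\alpha$.

No density is bounded below on the whole line, and \citet{cui} do not say on which set their lower bound holds. We read their condition as referring to a common interval. Our (A3) is weaker, since it allows one interval per group. Put
\[
L=1/\min_s\underline\lambda_s,\qquad \Lambda=\max_s\bar\lambda_s,
\]
and let $2B$ be the length of the smallest interval containing all the supports. Then $F_s$ is $\Lambda$-Lipschitz, and $Q_s$, extended continuously to $[0,1]$, is $L$-Lipschitz. Each support has length at most $L$, so $B\le L$ whenever the supports have a point in common.

\begin{proposition}\label{prop1}
Under (A3), for all $N,m\ge1$,
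\[
E|\wh g-g^*|\le(k+2+2\Lambda L)\big(E|\wh f-f^*|+\sigma\big)+(B+\sqrt5L)\sqrt{k/N}.
\]
\end{proposition}

\begin{theorem}[Convergence rate]\label{thm1}
Under (A3), for all $\alpha\ge0$, we have $E|g_\alpha-\wh g_\alpha|\le r_\alpha$, where
\[
r_\alpha=(k+3+2\Lambda L)\big(E|\wh f-f^*|+\sigma\big)+(B+\sqrt5L)\sqrt{k/N}+2\alpha B\,E|\wh\tau-\tau^*|.
\]
If also (A4) and (A5) hold and the supports have a point in common, then
\begin{equation}\label{rate}
r_\alpha\le O(n^{-\kappa_0/2})+(1+\sqrt5)L\sqrt{k/N}+\alpha O(n^{-\kappa_1/2}).
\end{equation}
\end{theorem}

Since $(1+\sqrt5)L<2\sqrt{2\pi}L\le C$, inequality \eqref{rate} implies \eqref{claim1}, whatever the values of the $N_s$. Some convention on the supports is unavoidable. Example~\ref{ex2} in the supplementary material shows that \eqref{claim1} can fail if the supports are far apart or have gaps.

We turn to the value. For $K>0$, define the calibration error $\Delta_K=E(|\tau^*|-K|f^*|)_+$. It is exactly the amount by which a Lipschitz bound on the value loss can fail.

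\begin{proposition}\label{prop2}
Under (A1) and (A3), for all $K>0$,
\[
\sup_g\big\{\V(f^*)-\V(g)-K\,E|f^*-g|\big\}=\Delta_K\le\frac{4M^2\Lambda}K,
\]
where the supremum is over all decision functions.
\end{proposition}

\begin{theorem}[Value loss]\label{thm2}
Under (A1) and (A3), for all $\alpha\ge0$ and $K>0$,
\[
\V(f^*)-E\V(\wh g_\alpha)\le K(r_\alpha+W_\alpha)+\Delta_K.
\]
In particular, the left side is at most
\begin{enumerate}[label=(\alph*)]
\item $C_L(r_\alpha+W_\alpha)$, if $|\tau^*|\le C_L|f^*|$ almost surely;
\item $4M\sqrt{\Lambda(r_\alpha+W_\alpha)}$, with no further condition.
\end{enumerate}
\end{theorem}

Part (a) and \eqref{rate} give \eqref{claim2} in expectation, with the printed constants. The condition in (a) holds for the Q-learning target $f^*=\tau^*$ when $M\ge\pi_0$; for this target one may always take $K=1$. It also holds for $f^*=\log(\mu_1/\mu_{-1})$ when the conditional means $\mu_a=E(R\mid\X,S,A=a)$ lie in $(0,M]$, because then $|\mu_1-\mu_{-1}|\le M|\log(\mu_1/\mu_{-1})|$.

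The condition cannot simply be dropped. In Example~\ref{ex1}, take $c=1/50$, $\alpha=0$, $\wh f=f^*$, $\wh\tau=\tau^*$ and $\sigma=1/n$. All the conditions of \citet{cui} hold, with a common support. Let $n,N\to\infty$. Proposition~\ref{prop1} gives $E|\wh g-g^*|\to0$. Since $g^*\neq0$ almost surely, the signs of $\wh g$ and $g^*$ agree with probability tending to one. The left side of \eqref{claim2} therefore tends to $M/12$ in mean. The right side tends almost surely to $C_LW_0\le2M/25<M/12$. Thus Theorem 2 of \citet{cui} is false as printed.

\section{Discussion}

Sample splitting makes the estimated rank independent of the estimated quantile function. Pooling gives a substitute without altering the estimator: given the group sizes, the position of the new subject is independent of the sorted lists. Lipschitz continuity is then used only for population functions, and no uniform control of an empirical function is required.

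The two theorems play different roles. The convergence rate is a statement about scores and holds for any scaling of $f^*$. A linear bound on the value loss also needs that scaling to reflect the size of the treatment effect. Both results concern a fixed $\alpha$; we do not address its selection from the data.

\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\subsection*{S1\quad Proof of Proposition~\ref{prop1}}

The $m$ summands of $\wh g$ have the same expected error, so by the triangle inequality we may take $m=1$. Use the notation of Section~\ref{pool}, and put
\[
d_{t,j}=|Z_{t,j}-Y_{t,j}|,\qquad U_{t,j}=F_t(Y_{t,j}),\qquad \delta=E|Z_0-Y_0|\le E|\wh f-f^*|+\sigma .
\]
We use three standard facts.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Given the sizes $(n_t)$ and the sorted lists, $(S,J)$ is uniform on the $N+1$ positions.} The sizes and lists are symmetric functions of the exchangeable subjects, and each position is held by exactly one subject.

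\item \emph{Sorting is a contraction, so that $E\sum_{t,j}d_{t,j}\le(N+1)\delta$.} Indeed, for each group,
\[
\sum_jd_{t,j}=\int\Big|\sum_{a:S_a=t}\{I(Z_a\le y)-I(Y_a\le y)\}\Big|\,dy\le\sum_{a:S_a=t}|Z_a-Y_a|.
\]
The equality holds because, at each $y$, the differences $I(Z_{t,j}\le y)-I(Y_{t,j}\le y)$ never have opposite signs.

\item \emph{Given the sizes, $U_{t,j}$ is the $j$th order statistic of $n_t$ independent uniform variables.} It is therefore Beta$(j,n_t+1-j)$, with mean $j/(n_t+1)$ and variance at most $1/(4n_t)$. By (F1), conditioning also on $(S,J)$ does not change this law.
\end{enumerate}

Since $Y_{t,j}=Q_t(U_{t,j})$, the representation \eqref{rep} gives $\wh g-g^*=T_1+T_2+T_3+T_4$, where
\begin{align*}
T_1&=\sum_t\wh p_t(Z_{t,J_t}-Y_{t,J_t}),&
T_2&=\sum_t\wh p_t\{Q_t(U_{t,J_t})-Q_t(U_{S,J})\},\\
T_3&=\sum_t(\wh p_t-p_t)Q_t(U_{S,J}),&
T_4&=\bar Q\circ F_S(Y_{S,J})-\bar Q\circ F_S(Y_0).
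\end{align*}

\paragraph{The term $T_1$.} By (F1),
\[
E|T_1|\le\frac1{N+1}E\sum_{(s,i)}\sum_t\frac{n_t-I(s=t)}N\,d_{t,j_t(s,i)} .
\]
For fixed $s,t,j$, at most $1+n_s/n_t$ values of $i$ satisfy $j_t(s,i)=j$. If $s\ne t$, this is because $i-1$ must lie in an interval of length $(n_s-1)/n_t$. If $s=t$, it is because $i=j\pm1$. Each weight is at most $\min(1,n_t/N)$, so the total coefficient of $d_{t,j}$ in the double sum is at most $\sum_s(1+n_s/N)\le k+2$. By (F2), $E|T_1|\le(k+2)\delta$.

\paragraph{The term $T_2$.} For $t\ne S$ we have $0\le J_t-n_tu\le1$, and for the group $S$ we have $(n_S+1)u=J-1+2u$. It follows in every case that
\[
|J_t-(n_t+1)u|\le2,\qquad |J-(n_S+1)u|\le2 .
\]
By (F3), the conditional mean square of $U_{t,J_t}-u$ is at most $1/(4n_t)+4/(n_t+1)^2\le5/(4n_t)$. Likewise that of $U_{S,J}-u$ is at most $5/(4n_S)$. Hence
\[
E|T_2|\le\frac{\sqrt5L}2E\Big(\sum_t\frac{\wh p_t}{\sqrt{n_t}}+\frac1{\sqrt{n_S}}\Big)
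\le\frac{\sqrt5L}2E\sum_t\Big(\frac{\sqrt{N_t}}N+\frac{\sqrt{n_t}}{N+1}\Big)\le\sqrt5L\sqrt{k/N}.
\]
The last two steps use (F1) and the Cauchy--Schwarz inequality, respectively.

\paragraph{The term $T_3$.} The coefficients sum to zero, so we may subtract from each $Q_t$ the midpoint of the smallest interval containing the supports. The binomial variance then gives
\[
E|T_3|\le B\sum_tE|\wh p_t-p_t|\le B\sum_t\sqrt{p_t/N}\le B\sqrt{k/N}.
\]

\paragraph{The term $T_4$.} Since $Z_{S,J}=Z_0$, we have $|T_4|\le\Lambda L(d_{S,J}+|Z_0-Y_0|)$. By (F1) and (F2), $Ed_{S,J}\le\delta$. Thus $E|T_4|\le2\Lambda L\delta$.

\medskip
Adding the four bounds completes the proof.\qed

\subsection*{S2\quad Proof of Theorem~\ref{thm1}}

Write
\[
\wh g_\alpha-g_\alpha=\wh w(\wh f-f^*)+(1-\wh w)(\wh g-g^*)+(\wh w-w)(f^*-g^*).
\]
Here $0\le\wh w\le1$, $|\wh w-w|\le\alpha|\wh\tau-\tau^*|$ and $|f^*-g^*|\le2B$. Taking expectations of absolute values and applying Proposition~\ref{prop1} gives the bound $r_\alpha$. Inequality \eqref{rate} follows from $B\le L$, (A4), (A5) and Jensen's inequality.\qed

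\subsection*{S3\quad Proof of Proposition~\ref{prop2}}

By \eqref{value} and the optimality of $f^*$, we have $\V(f^*)-\V(g)=E\{|\tau^*|I(\sgn g\ne\sgn f^*)\}$. Where the signs differ, $|f^*|\le|f^*-g|$, and so
\[
|\tau^*|\le K|f^*-g|+(|\tau^*|-K|f^*|)_+ .
\]
The supremum is therefore at most $\Delta_K$. To approach it, take $g=-\eta f^*$ on $\{|\tau^*|>K|f^*|\}$ and $g=f^*$ elsewhere, and let $\eta\downarrow0$; note that $f^*\ne0$ almost surely. Finally, $|\tau^*|\le2M$ and $f^*$ has density at most $\Lambda$, so $\Delta_K\le\Lambda\int(2M-K|y|)_+\,dy=4M^2\Lambda/K$.\qed

\subsection*{S4\quad Proof of Theorem~\ref{thm2}}

Given $S=s$, the pair $(f^*,g^*)$ equals $(Q_s(U),\bar Q(U))$ with $U$ uniform. Therefore $E|f^*-g^*|^2=\sum_sp_s\mathcal W_2^2(\nu_{f^*\mid s},\nu_{g^*})$. Since $f^*-g_\alpha=e^{-\alpha|\tau^*|}(f^*-g^*)$, the Cauchy--Schwarz inequality gives $E|f^*-g_\alpha|\le W_\alpha$. By Theorem~\ref{thm1}, $E|f^*-\wh g_\alpha|\le r_\alpha+W_\alpha$.

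Apply Proposition~\ref{prop2} to $g=\wh g_\alpha$, conditionally on the data and the jitter, and take expectations. This proves the general bound. For (a), take $K=C_L$, so that $\Delta_K=0$. For (b), take $K=2M\sqrt{\Lambda/(r_\alpha+W_\alpha)}$.\qed

\subsection*{S5\quad The Condition on the Supports}

\begin{example}\label{ex2}
Let $X_1$ be uniform on $[-1/2,1/2]$, and let $X_2$ and $A$ be fair signs, all three independent. For $b>1$, put $f^*=X_1+bX_2$ and $R(a)=a\sgn(f^*)$. Take $\wh f=f^*$, $\alpha=0$, $N=3$ and $\sigma=1/n$.

If $S=X_2$, the supports are two distant intervals and $g^*=X_1$. Since $|\wh p_1-\wh p_{-1}|\ge1/3$, we have $|\wh g-g^*|\ge b/3-1-\sigma$.

If instead $S$ is an independent fair sign, the common support has a gap and $g^*=f^*$. With probability $1/8$, all three target subjects have the value of $X_2$ opposite to that of the new subject. On this event $|\wh g-g^*|\ge2b-1-\sigma$.

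In both cases the densities are constant on their supports, and $C$ does not depend on $b$. When both groups are observed, the right side of \eqref{claim1} is at most $2C+o(1)$ as $n\to\infty$. So \eqref{claim1} fails for large $b$ and $n$.
\end{example}

\begin{thebibliography}{99}

\bibitem[Bobkov and Ledoux(2019)]{bobkov}
Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Memoirs of the American Mathematical Society} 261(1259).

\bibitem[Chzhen et~al.(2020)]{chzhen}
Chzhen, E., Denis, C., Hebiri, M., Oneto, L. and Pontil, M. (2020). Fair regression with Wasserstein barycenters. \emph{Advances in Neural Information Processing Systems} 33. arXiv:2006.07286.

\bibitem[Chzhen and Schreuder(2022)]{schreuder}
Chzhen, E. and Schreuder, N. (2022). A minimax framework for quantifying risk-fairness trade-off in regression. \emph{Annals of Statistics} 50, 2416--2442. Section numbers refer to arXiv:2007.14265.

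\bibitem[Cui et~al.(2025)]{cui}
Cui, W., Ji, X., Su, W., Yan, X. and Zhao, X. (2025). Optimal transport learning: Balancing value optimization and fairness in individualized treatment rules. arXiv:2507.23349.

\bibitem[Devroye et~al.(1996)]{dgl}
Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

\bibitem[Generali Lince et~al.(2026)]{lince}
Generali Lince, M., Gaucher, S., Vie, J.-J. and Loiseau, P. (2026). Counterfactually fair regression via optimal transport. arXiv:2605.28251.

\bibitem[Le et~al.(2026)]{le}
Le, N.~S., Denis, C. and Hebiri, M. (2026). Demographic parity tails for regression. arXiv:2604.02017.

\bibitem[Le Gouic et~al.(2020)]{legouic}
Le Gouic, T., Loubes, J.-M. and Rigollet, P. (2020). Projection to fairness in statistical learning. arXiv:2005.11720.

\bibitem[Qian and Murphy(2011)]{qian}
Qian, M. and Murphy, S.~A. (2011). Performance guarantees for individualized treatment rules. \emph{Annals of Statistics} 39, 1180--1210.

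\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Villani(2003)]{villani}
Villani, C. (2003). \emph{Topics in Optimal Transportation}. American Mathematical Society.

\bibitem[Vovk et~al.(2005)]{vovk}
Vovk, V., Gammerman, A. and Shafer, G. (2005). \emph{Algorithmic Learning in a Random World}. Springer.

\bibitem[Zhao et~al.(2012)]{zhao}
Zhao, Y., Zeng, D., Rush, A.~J. and Kosorok, M.~R. (2012). Estimating individualized treatment rules using outcome weighted learning. \emph{Journal of the American Statistical Association} 107, 1106--1118.

\end{thebibliography}
\end{document}
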